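# Minimax Regret of Functional Treatment Regimes with Heavy-Tailed Imaging Features

Claude

*Autonomous unpublished manuscript*

*Abstract:* Treatment regimes with imaging features are often built from a few functional principal components, chosen by their association with the outcome. We determine what such a choice can gain when the components are unknown and the images have few moments. The model is functional linear, its treatment–image interaction is spanned by $s$ unknown eigenfunctions, and linear functionals of the covariates have equivalent $L_p$ and $L_2$ norms for some $2<p\le4$. For every summable eigenvalue sequence with $\sum_{j\ge k}\lambda_j\lesssim k\lambda_k$, we find the minimax regret up to logarithmic factors. It is attained with a new robust basis, without knowledge of $s$ or the eigenvalues. For fixed $s$ and regularly spaced eigenvalues $\lambda_k\asymp k^{-a}$, the rate is $n^{-\rho/2}$ with $1/\rho=\max\{1/a+2/p,\ 1+(4/p-1)/a\}$. The parametric rate thus requires both four moments and $a\ge2$. For $a\ge2$ and $p$ slightly below four, ordinary sample components can have a polynomially larger ideal selection risk than the new basis.

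## 1. Introduction

An individualized treatment regime (ITR) assigns treatment according to the characteristics of a patient. When these include a medical image, the image must first be reduced to a manageable set of features. Li and Kosorok (2023) do this with functional principal components (FPCs), and then apply Q-learning. Assuming only two moments, they prove that the resulting regime is consistent when the number of components grows slowly enough. In practice they choose components by the percentage of variance explained (PVE), or by the percentage of association–variation explained (PAVE) of Su, Di and Hsu (2017).

Selection by association is attractive because the treatment effect may depend on only a few components, which need not have large variance. If the components were known, an effect carried by a fixed number of them could be learned at nearly the parametric rate. But an effect that is sparse in the true basis need not be sparse in an estimated one, and a few atypical scans can distort that basis. How much of the gain survives, and how does this depend on the moments of the images?

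We answer this question up to logarithmic factors in the functional linear model, under an $L_p$–$L_2$ moment condition with $2<p\le4$. First, we give a formula for the minimax regret. It covers every eigenvalue sequence satisfying a tail-sum condition, with no restriction on gaps or ties, and it allows additional images without outcomes. Second, we construct a basis that attains it. The construction bisects the spectrum repeatedly, and re-estimates the covariance robustly in a norm adapted to each spectral window. Third, we identify the role of the moments. With two moments and polynomially decaying eigenvalues, the lower bound for a single relevant component already equals the usual nonparametric rate. For regularly spaced eigenvalues the exponent then improves strictly with $p$ until $p=4$, where it reaches its value for Gaussian images. We also show that the new basis cannot in general be replaced by ordinary sample components.

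The sparsity assumption is the relevant-components model of Helland (1990); see also Cook, Helland and Su (2013). Most theory for FPC regression concerns the leading components (Hall and Horowitz, 2007; Hucker and Wahl, 2022; Li, Hoch and Kosorok, 2025; Yan and Yao, 2026). The closest work on selection is Silin and Fan (2022), who threshold coefficients in the sample eigenbasis. Their random-design bounds assume sub-Gaussian covariates, and their minimax results concern fixed designs.

Our perturbation argument uses a resolvent-weighted norm, as in Mas and Ruymgaart (2015) and Wahl (2019), and a regularized form of the relative rank of Jirak and Wahl (2023). The basis construction builds on Ostrovskii and Rudi (2019), who iterate truncation and whitening with decreasing ridge parameters. We replace the ridge parameter by a tree of complex shifts and combine the estimates into one operator. Robust bounds such as theirs, or those of Mendelson and Zhivotovskiy (2020), control a single operator norm, whereas we need control in all narrow spectral windows at once. Local laws give such control for sample covariance matrices, but assume concentration of quadratic forms (Fan et al., 2026; Ma and Misiakiewicz, 2026).

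Section 2 constructs the basis, and Section 3 constructs the regime. Section 4 states the main results, and Section 5 specializes them to polynomial eigenvalue decay. Section 6 discusses limitations. Complete proofs are in the supplemental materials.

## 2. Basis construction for imaging features

We observe $n\ge3$ independent copies of $(\mathbf X,Z,A,Y)$. Here $\mathbf X\in\mathbb R^q$ includes an intercept, the image $Z$ lies in a separable Hilbert space $\mathcal H$ such as $L_2(\mathcal V,\mu)$, $A\in\{0,1\}$ is the treatment, and $Y$ is the outcome. We also observe $N\ge n$ further independent copies of $Z$, called auxiliary images. Remark 2 covers the case without them.

Let $\Sigma=\sum_k\lambda_k\phi_k\otimes\phi_k$ be the covariance operator of $Z$, with $\lambda_1\ge\lambda_2\ge\cdots>0$. Components of a slope orthogonal to all $\phi_k$ affect only the intercept, and we ignore them. We write $P$ for expectation over a new patient and $\|f\|_p=(P|f|^p)^{1/p}$. Fix $\kappa\ge5$ and $p\in[2,4]$, and put
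$$\nu=1-2/p,\qquad L=\log N.$$
Positive constants $c,C$ depend only on $(p,\kappa)$ unless stated otherwise.

- (A1) (*Eigenvalues*) $\sum_k\lambda_k\le\kappa$.
- (A2) (*Tail sums*) $\sum_{j\ge k}\lambda_j\le\kappa k\lambda_k$ for all $k$.
- (A3) (*Covariates*) $q\le\kappa$, and $\mathrm E\mathbf X\mathbf X^\top$ is finite and nonsingular. Every $f=\boldsymbol\alpha^\top\mathbf X+\langle b,Z\rangle$ satisfies $\|f\|_p\le\kappa\|f\|_2$ and $\langle b,\Sigma b\rangle\le\kappa\|f\|_2^2$.

**Remark 1.** For suitable $\kappa$, Assumption (A2) holds under exponential decay and whenever $\lambda_k\asymp k^{-a}$ with $a>1$. Assumption (A3) allows dependent FPC scores. Its first inequality is vacuous at $p=2$, and its second rules out collinearity between $\mathbf X$ and the image.

### 2.1. Construction of the robust FPC basis

Let $p>2$. For a self-adjoint operator $S$ and $z=x+\mathrm iy$ with $x\ge0$ and $y>0$, write $|S-z|=\{(S-x)^2+y^2\}^{1/2}$. Define
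$$\Delta(S,z)=\big\||\Sigma-z|^{-1/2}(S-\Sigma)|\Sigma-z|^{-1/2}\big\|,$$
$$r(z)=\sum_k\frac{\lambda_k}{|\lambda_k-z|},\qquad \delta(z)=\Big(\frac{|z|}{y}\Big)^{1-\nu}\Big(\frac{L^2r(z)}{N}\Big)^{\nu}.\tag{2.1}$$
The quantity $\Delta(S,z)$ measures the error of $S$ as seen from the spectral window $[x-y,x+y]$, and $\delta(z)$ is the accuracy we aim for. The weights in $\Delta$ are unknown, so we learn them from wider windows first.

Let $T=\lceil\log_2(\kappa N^2)\rceil$ and $N_1=\lfloor N/(4T+5)\rfloor$. Set aside $N_1$ auxiliary images, and let $\bar Z$ be their mean. From disjoint pairs of the others, form differences $D=(Z-Z')/\sqrt2$. Assign two separate folds of $N_1$ differences to each level $l=0,\dots,T$.

The *nodes* of level $l$ are $z=(j+\mathrm i)\kappa2^{-l}$, $0\le j<2^l$. The children of node $j$ are nodes $2j$ and $2j+1$ of the next level. Put $\epsilon_0=(8\kappa^2)^{-1/\nu}/2$. The constants $C_0,c_0$ below depend only on $(p,\kappa)$ and are fixed in Section A.

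**Algorithm 1 (Spectral bisection).** Start with $S_{-1}=0$ and the root active. For $l=0,\dots,T$:

- **Step 1.** For each active node $z$ of level $l$, put $W_z=|S_{l-1}-z|^{-1/2}$. Let $\widehat r_z$ be the empirical $(1-\epsilon_0)$-quantile of $\|W_zD\|^2$ in the first fold. Define $\widehat\delta_z$ by (2.1) with $\widehat r_z$ in place of $r(z)$.
- **Step 2.** Let $\widehat B_z$ be the average over the second fold of
$$(W_zD\otimes W_zD)\,1\{\|W_zD\|^2\le N\widehat\delta_z/L^2\}.$$
- **Step 3.** Consider operators $0\preceq S\preceq\kappa I$ with range in the span of the differences from levels $0,\dots,l$. Let $S_l$ be the one of least Hilbert–Schmidt norm such that $\|W_zSW_z-\widehat B_z\|\le C_0\widehat\delta_z$ at all active nodes of these levels.
- **Step 4.** Activate the children of each active node of level $l$ with $\widehat\delta_z\le c_0/L$.

The output is $\widehat\Sigma=S_T$, with eigenpairs $(\widehat\lambda_j,\widehat\phi_j)$ in decreasing order. Step 3 is a finite-dimensional semidefinite program. If it is infeasible, or if $N_1=0$, set $\widehat\Sigma=0$.

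## 3. Functional learning with selected imaging features

Let $V(\pi)$ be the mean potential outcome under a regime $\pi$. We use the working model of Li and Kosorok (2023).

- (A4) (*Treatment*) Consistency and ignorability hold, and $1/\kappa\le\Pr(A=1\mid\mathbf X,Z)\le1-1/\kappa$.
- (A5) (*Outcome*) The outcome is
$$Y=\boldsymbol\alpha_1^\top\mathbf X+\langle\beta_1,Z\rangle+A\,\tau(\mathbf X,Z)+\varepsilon,\qquad \tau(\mathbf X,Z)=\boldsymbol\alpha_2^\top\mathbf X+\langle\beta_2,Z\rangle,$$
where $\|\beta_1\|,\|\beta_2\|\le1$ and $P|\tau|\le\kappa$. Given $(\mathbf X,Z,A)$, the error has mean zero and variance at most one.

The propensity score is unknown, and $\beta_1$ need not be sparse. The optimal regime is $\pi^{\rm opt}=1\{\tau>0\}$. Define the regret and the estimation risk by
$$\mathcal R(\widehat\pi)=\mathrm E\{V(\pi^{\rm opt})-V(\widehat\pi)\},\qquad \mathcal M(\widehat\tau)=\mathrm E\min\{1,P(\widehat\tau-\tau)^2\}.$$
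For $\widehat\pi=1\{\widehat\tau>0\}$, the loss in value is $P[|\tau|1\{\widehat\pi\ne\pi^{\rm opt}\}]\le\min(P|\tau|,P|\widehat\tau-\tau|)$. Hence, as in Qian and Murphy (2011),
$$\mathcal R(\widehat\pi)\le\kappa\,\mathcal M(\widehat\tau)^{1/2}.\tag{3.1}$$

For $p>2$, put $\ell=L^{3+1/\nu}/n$.

**Algorithm 2 (Selection by association).**

- **Step 1.** Divide the complete records into $M=\lceil16L\rceil$ groups of size $n_1=\lfloor n/M\rfloor$. In group $g$, fit the model in (A5) by least squares, with both slopes in $\operatorname{span}\{\widehat\phi_j:\widehat\lambda_j\ge\ell\}$. Call the fitted contrast $\widetilde\tau_g$ and its slope $\widetilde b_g$.
- **Step 2.** Let $\widetilde\gamma_j$ be the median over $g$ of $\langle\widehat\phi_j,\widetilde b_g\rangle$. Put $\widehat\beta_2=\sum_j\widetilde\gamma_j1\{\widehat\lambda_j\widetilde\gamma_j^2>\ell\}\widehat\phi_j$.
- **Step 3.** Put $\widehat\tau(\mathbf X,Z)=\widetilde\tau_1(\mathbf X,\bar Z)+\langle\widehat\beta_2,Z-\bar Z\rangle$ and $\widehat\pi=1\{\widehat\tau>0\}$.

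Fits or means that are not uniquely defined are set to zero. The statistic $\widehat\lambda_j\widetilde\gamma_j^2$ is the one used by PAVE. We compare it with a threshold instead of accumulating a fixed percentage.

## 4. Theoretical results

Call $\omega_k=\lambda_k^{-1/2}$ the $k$th *frequency*. An $(m,w,h,K)$-*configuration* consists of $m$ disjoint subsets of $\{1,\dots,K\}$, each of size $w$, such that $|\omega_j-\omega_k|\le h$ within each subset. Define
$$\Psi(s)=\frac1n\vee\sup\ \min\Big\{\frac{mw}{n},\ \lambda_K,\ \frac1{h^2}\Big(\frac wN\Big)^{2\nu}\Big\},\tag{4.1}$$
where the supremum is over configurations with $m\le s$, and $1/0=\infty$. The three terms are the costs of estimating all coefficients in the subsets, of ignoring them, and of relying on the images to locate the relevant direction within each subset.

A slope is *$s$-sparse* if it lies in the span of at most $s$ eigenfunctions of $\Sigma$.

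### 4.1. Theoretical results for the robust FPC basis

**Theorem 1.** *Let $2<p\le4$, and assume (A1) and (A3). With probability at least $1-C/N$, both of the following hold.*

*(i) $\Delta(\widehat\Sigma,z)\le C\delta(z)$ for every $z=x+\mathrm iy$ with $0\le x\le\kappa$, $N^{-2}\le y\le\kappa$ and $\delta(z)\le c/L$.*

*(ii) If (A2) also holds, then for every $s\ge1$ and every $s$-sparse $b$ with $\|b\|\le1$,*
$$\mathcal I(b):=\sum_j\min\{\widehat\lambda_j\langle\widehat\phi_j,b\rangle^2,\ \ell\}\le CL^{4+1/\nu}\Psi(s).$$

The quantity $\mathcal I(b)$ is the ideal selection risk of Donoho and Johnstone (1994), computed in the estimated basis. Part (ii) does not require the individual eigenfunctions to be estimable.

*Sketch Proof of Theorem 1.* Accuracy at a node implies that the weights of its children are correct up to a constant, which gives (i) by induction. For (ii), the definition of $\Psi$ shows that the relevant frequencies have bounded local density after $O(n\Psi)$ of them are removed. We keep the estimated components near the removed frequencies and near those of $b$. Part (i) bounds their number and the signal outside them. See Section A.

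### 4.2. Theoretical results for the treatment regime

**Theorem 2.** *Let $2<p\le4$, and assume (A1)–(A5). For every finite nonempty index set $G$,*
$$\kappa^{-2}\mathcal R(\widehat\pi)^2\le\mathcal M(\widehat\tau)\le C\Big\{\sum_{k\notin G}\lambda_k\langle\phi_k,\beta_2\rangle^2+L^{4+1/\nu}\Psi(|G|)\Big\}.$$

For a sequence $\lambda$ satisfying (A1), let $\mathcal P(\lambda,p,s)$ be the class of models that satisfy (A3)–(A5), have eigenvalues $\lambda$, and have an $s$-sparse $\beta_2$.

**Theorem 3.** *Let $2\le p\le4$, $s\ge1$, and let $\lambda$ satisfy (A1). Over all procedures, including those that know $\lambda$ and $s$,*
$$\inf_{\widehat\pi}\sup_{\mathcal P(\lambda,p,s)}\mathcal R(\widehat\pi)\ge c\,\Psi(s)^{1/2},\qquad \inf_{\widehat\tau}\sup_{\mathcal P(\lambda,p,s)}\mathcal M(\widehat\tau)\ge c\,\Psi(s).$$
*Both bounds hold within randomized trials with Gaussian errors. The first uses one scalar covariate besides the intercept, and the second uses none. When $p=4$, both hold within Gaussian images.*

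*Sketch Proof of Theorems 2 and 3.* Thresholding attains $\mathcal I(\beta_2)+\ell$ up to a constant, so Theorem 1 gives the upper bound. For the lower bound, we rotate one eigenfunction within each subset of a configuration. The change in covariance is placed entirely on an event of probability $w/N$. See Sections B and C.

Under (A1), (A2) and $2<p\le4$, the two theorems give
$$c\,\Psi(s)^{1/2}\le\inf_{\widehat\pi}\sup_{\mathcal P(\lambda,p,s)}\mathcal R(\widehat\pi)\le C(\log N)^{2+1/(2\nu)}\,\Psi(s)^{1/2}.\tag{4.2}$$
In particular, assuming Gaussian images in place of (A3) with $p=4$ improves the minimax regret by at most a logarithmic factor.

**Remark 2.** Without auxiliary images, use the images from half of the records for Algorithm 1 and the other records for Algorithm 2. Halving $n$ and $N$ changes (4.1) by at most a factor of two. Thus (4.2) holds with $N=n$.

## 5. Application to polynomially decaying eigenvalues

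In this section suppose that, for some $a>1$,
$$\lambda_k\asymp k^{-a},\qquad \lambda_k-\lambda_{k+1}\gtrsim k^{-a-1}.\tag{5.1}$$
Constants may now also depend on $a$, $s$ and the constants in (5.1).

**Corollary 1.** *Under (5.1), for fixed $s$ and $2\le p\le4$, we have $\Psi(s)\asymp(1\vee w_*)/n$, where*
$$w_*=\begin{cases}(n^{1/a}N^{-\nu})^{1/(1/a+2/p)},&a\le2,\\ (nN^{-2\nu})^{1/(a-1+4/p)},&a\ge2.\end{cases}$$
*For $N=n$, this is $\Psi(s)\asymp n^{-\rho}$ with*
$$\frac1\rho=\max\Big\{\frac1a+\frac2p,\ 1+\frac{4/p-1}{a}\Big\}.$$

With known eigenpairs, Lemma B.1 gives regret $n^{-1/2}$ up to logarithms for every $a>1$ and $p>2$. With unknown eigenpairs and $N=n$, that rate is attained exactly when $p=4$ and $a\ge2$. For example, $a=3/2$ gives regret $n^{-3/7}$ with four moments and $n^{-3/8}$ with three.

At $p=2$ we have $\rho=a/(a+1)$, the usual exponent for an unrestricted slope in the unit ball. So under two moments, no selection criterion can improve on that exponent uniformly, even when only one component matters. For $p>2$, auxiliary images restore $\Psi(s)\asymp1/n$ exactly when $N\gtrsim n^{1/\{\nu\min(a,2)\}}$.

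The next result shows that Theorem 1(ii) can fail for ordinary FPCs.

**Proposition 1.** *Assume (5.1), $a\ge2$ and $2+2/(a+1)<p<4$. For all large $n$, there are an image distribution with eigenvalues $\lambda$, satisfying (A3) with $\mathbf X=1$, and an index $k$ with the following property. With probability at least $1/4$, the eigenpairs $(\widetilde\lambda_j,\widetilde\phi_j)$ of the sample covariance of $n$ images satisfy*
$$\sum_j\min\{\widetilde\lambda_j\langle\widetilde\phi_j,\phi_k\rangle^2,\ 1/n\}\ge c\,n^{-1+(4/p-1)/a}.$$

Since $a<a-1+4/p$, this exceeds $\Psi(1)$ at $N=n$ by a positive power of $n$. A single atypical image causes the loss.

## 6. Discussion

The gain from selecting imaging features by association depends on the spacing of the frequencies and on the moments of the images, through (4.1).

The results have several limitations. We have not optimized the logarithmic factors. The upper bound requires $p>2$, Assumption (A2), and knowledge of $(p,\kappa)$. Proposition 1 concerns the ideal selection risk in a restricted range, and leaves open whether ordinary components suffice at $p=4$. We treat images as exactly observed elements of $\mathcal H$. They may be pixel arrays or spline representations, in which case the assumptions apply to those objects. Finally, we have not calibrated the tuning constants or studied numerical performance.

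# Supplemental Materials

In Sections A and B we may assume that $N$ exceeds a constant depending on $(p,\kappa)$, since the claims are otherwise trivial. For Theorem 1(ii) and Theorem 2 we may also assume $\ell\le1$, because $\mathcal I(b)\le\kappa$ and $\mathcal M\le1$.

## A. Proof of the basis properties

**Lemma A.1.** *Let $S\succeq0$ be compact, with $\Delta=\Delta(S,z)\le1/2$. Let $\Pi$ be its spectral projection for $[x-y,x+y]$.*

*(a) $\pm(|S-z|^{-1}-|\Sigma-z|^{-1})\preceq C\Delta\{2+\log(\|\Sigma-z\|/y)\}\,|\Sigma-z|^{-1}$.*

*(b) If $y\le x/4$, then $\operatorname{rank}\Pi\le48(y/x)r(z)$.*

*(c) If $b$ is spanned by eigenfunctions with $|\lambda_k-z|\ge3y$, then $\|\Pi b\|^2\le C\Delta^2y\langle b,|\Sigma-z|^{-1}b\rangle$.*

*Proof.* Put $F=|\Sigma-z|^{-1/2}$ and $U=F(\Sigma-z)F$, which is unitary. Then
$$(S-z)^{-1}=F\{U+F(S-\Sigma)F\}^{-1}F.\tag{A.1}$$
The middle factor has norm at most $2$ and is within $2\Delta$ of $U^{-1}$.

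(a) Put $y_t=(y^2+t^2)^{1/2}$ and $z_t=x+\mathrm iy_t$. The spectral theorem gives
$$|S-z|^{-1}=\frac2\pi\int_0^\infty y_t^{-1}\operatorname{Im}(S-z_t)^{-1}\,dt,$$
and likewise for $\Sigma$. Since $\Delta(S,z_t)\le\Delta$, (A.1) bounds the difference of the integrands, with either sign, by $2\Delta y_t^{-1}|\Sigma-z_t|^{-1}$. To conclude, use that for $v\ge y$,
$$\int_0^\infty(y^2+t^2)^{-1/2}(v^2+t^2)^{-1/2}dt\le\{2+\log(v/y)\}/v.$$

(b) For every $x\ge0$, (A.1) gives
$$\Pi\preceq2y\operatorname{Im}(S-z)^{-1}\preceq4yF^2.\tag{A.2}$$
Hence $\operatorname{tr}(\Pi\Sigma)\le4yr(z)$. If $y\le x/4$, a unit vector $e$ in the range of $\Pi$ satisfies
$$\tfrac34x\le\langle e,Se\rangle\le\tfrac32\langle e,\Sigma e\rangle+\tfrac12|z|.$$
Thus $\langle e,\Sigma e\rangle\ge x/12$, which proves (b).

(c) Iterating $\Pi b=\Pi(\Sigma-S)(\Sigma-z)^{-1}b+(S-z)\Pi(\Sigma-z)^{-1}b$ yields
$$\Pi b=\sum_{j\ge0}(S-z)^j\Pi(\Sigma-S)(\Sigma-z)^{-j-1}b,$$
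since the remainder after $j$ terms has norm at most $(\sqrt2/3)^j\|b\|$. By (A.2), $\|\Pi F^{-1}\|\le2\sqrt y$. The $j$th term therefore has norm at most $2\sqrt y\,\Delta(\sqrt2/3)^j\|Fb\|$. ∎

Call a node $z$ *calibrated* if
$$\tfrac1{32}|\Sigma-z|^{-1}\preceq W_z^2\preceq32|\Sigma-z|^{-1}.$$

**Lemma A.2.** *There is a constant $C_0$ with the following property. Given the earlier levels, a calibrated active node satisfies $\widehat\delta_z\asymp\delta(z)$ and $\|W_z\Sigma W_z-\widehat B_z\|\le C_0\widehat\delta_z$ with probability at least $1-N^{-4}$.*

*Proof.* Let $U=W_zD$, with covariance $B=W_z\Sigma W_z$. We have $\sup_{t\ge0}t/|t-z|\le|z|/y$. Calibration therefore gives $\|B\|\le32|z|/y$ and $\operatorname{tr}B\asymp r(z)$. By (A3) and Minkowski's inequality,
$$\|\langle e,U\rangle\|_p\le2\kappa\langle e,Be\rangle^{1/2},\qquad \big\|\|U\|\big\|_p\le2\kappa(\operatorname{tr}B)^{1/2}.$$
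Hölder's inequality gives $\Pr(\|U\|^2\ge\operatorname{tr}B/2)\ge2\epsilon_0$, and Markov's gives $\Pr(\|U\|^2>2\operatorname{tr}B/\epsilon_0)\le\epsilon_0/2$. By Hoeffding's inequality, $\widehat r_z\asymp r(z)$ except with probability $2e^{-cN_1}$. Condition on such a first fold, and put $t=N\widehat\delta_z/L^2$.

For a unit vector $e$, Hölder's inequality and (2.1) give
$$\mathrm E\|U\|^{p-2}\langle e,U\rangle^2\le C(|z|/y)\,r(z)^{p/2-1}\le C\widehat\delta_z\,t^{p/2-1}.$$
Let $\Gamma=(U\otimes U)1\{\|U\|^2\le t\}$. Since $2<p\le4$, it follows that
$$\|B-\mathrm E\Gamma\|\le C\widehat\delta_z,\qquad \|\mathrm E\Gamma^2\|\le Ct\widehat\delta_z,\qquad \operatorname{tr}\mathrm E\Gamma^2\le Ct\,r(z).$$

We use the following inequality (Minsker, 2017, Theorem 3.1 and Section 3.2). Let $\Xi_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|\Xi_i\|\le t$ and $\|\sum\mathrm E\Xi_i^2\|\le v$. Then for $u\ge\sqrt v+t/3$,
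$$\Pr\Big(\Big\|\sum\Xi_i\Big\|>u\Big)\le\frac{14\operatorname{tr}\sum\mathrm E\Xi_i^2}{v}\exp\Big(-\frac{u^2/2}{v+tu/3}\Big).$$
Apply it to $\Xi_i=\Gamma_i-\mathrm E\Gamma$, with $v=CN_1t\widehat\delta_z$ and $u=C'N_1\widehat\delta_z$. Because $N_1\widehat\delta_z/t\asymp L$, the exponential is at most $e^{-cC'L}$ for large $C'$. The prefactor is at most $Cr(z)/\delta(z)\le CN^3$, since $r(z)\le\kappa/y\le2\kappa N^2$. A large $C'$ completes the proof. ∎

**Proof of Theorem 1(i).** Call $z$ and $z'$ *neighbors* if $|z-z'|\le3\min(y,y')$. Then $|t-z|/|t-z'|\in[1/4,4]$ for all real $t$. So both $\delta$ and $\Delta(S,\cdot)$ are comparable at neighbors. A node and its child are neighbors.

There are at most $4\kappa N^2$ nodes. With probability at least $1-C/N$, the conclusion of Lemma A.2 holds at every calibrated active node. Work on this event. We show by induction that every active node is calibrated. The root is calibrated because $\|\Sigma\|\le\kappa$.

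Suppose the claim holds through level $l$. Let $\Pi_l$ project onto the span of the differences used so far. It commutes with all the weights used so far, and its range contains that of each $\widehat B_z$. Thus
$$W_z\Pi_l\Sigma\Pi_lW_z-\widehat B_z=\Pi_l(W_z\Sigma W_z-\widehat B_z)\Pi_l,$$
and $\Pi_l\Sigma\Pi_l$ is feasible in Step 3. Every feasible $S$ satisfies
$$\Delta(S,z)\le32\|W_z(S-\Sigma)W_z\|\le64C_0\widehat\delta_z\tag{A.3}$$
at these nodes. If the children of $z$ are activated, then $\Delta(S_l,z)\le64C_0c_0/L$. For small $c_0$, Lemma A.1(a) shows that $|S_l-z|^{-1}$ is within a factor $2$ of $|\Sigma-z|^{-1}$. Passing to a child costs two factors of $4$, so the child is calibrated. This completes the induction, and (A.3) holds for $S=\widehat\Sigma$ at every active node.

Now let $z$ be as in (i). Follow the nested dyadic intervals containing $x$, down to the last level with $\kappa2^{-l}\ge y$. The node of level $l$ on this path is a neighbor of $x+\mathrm i\kappa2^{-l}$, and $\delta$ decreases as the imaginary part grows. Hence all nodes $z'$ on the path have $\delta(z')\le C\delta(z)$. If $c$ is small, they are all active. The last one is a neighbor of $z$, so (A.3) gives (i). ∎

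**Proof of Theorem 1(ii).** At $z=\mathrm i\ell$ we have $r(z)\le\kappa/\ell$, so $\delta(z)\le(\kappa/L)^\nu/L$. Part (i) gives, for large $N$,
$$|\langle e,(\widehat\Sigma-\Sigma)e\rangle|\le\tfrac13\langle e,(\Sigma+\ell)e\rangle\quad\text{for all }e.\tag{A.4}$$
By the min–max principle, $\widehat\lambda_j\ge\ell$ implies $\lambda_j\ge\widehat\lambda_j/2$.

Write $\Psi=\Psi(s)$ and $\theta=C_2L^5\Psi+\ell$, with $C_2\ge4$ chosen below. We will *keep* at most $CLn\Psi$ indices, and show that the sum of $\widehat\lambda_j\langle\widehat\phi_j,b\rangle^2$ over the others is at most $C\theta$. Since $1/\nu\ge2$, this proves (ii).

*Step 1: splitting the spectrum.* Let $K=\#\{k:\lambda_k>\Psi\}$, and put
$$m=\min(s,\lfloor n\Psi\rfloor+1),\qquad w=\lfloor n\Psi/m\rfloor+1,\qquad h=(w/N)^\nu(2\Psi)^{-1/2}.$$
Then $n\Psi<mw\le3n\Psi$. No $(m,w,h,K)$-configuration exists, since all three of its terms in (4.1) would exceed $\Psi$.

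Take a maximal family of disjoint $w$-subsets of $\{1,\dots,K\}$ with frequency diameter at most $h$. Let $\mathcal K_1$ be its union, and let $\mathcal K_0$ consist of the other indices up to $K$. Then $|\mathcal K_1|<mw$, and every interval of length $h$ contains fewer than $w$ frequencies from $\mathcal K_0$. Also, $b$ involves at most $m$ indices up to $K$. Indeed, if $m<s$, then $w=1$ and $K<m$.

*Step 2: small and large eigenvalues.* Indices with $\widehat\lambda_j\le\theta$ contribute at most $\theta$. Keep those with $\widehat\lambda_j>\max\{\theta,(8mh)^{-2}\}$. They satisfy $j\le K$ and $\omega_j\le12mh$, so there are at most $13mw$ of them.

The remaining eigenvalues lie in $J=[\theta,\min\{\kappa,(8mh)^{-2}\}]$, which we may assume is nonempty. Then $mh\le\Psi^{-1/2}$, and Step 1 gives $K+1\le3w\Psi^{-1/2}/h$.

*Step 3: windows.* For $x\in J$, put $\omega=x^{-1/2}$. Let $u$ be the smallest number in $[h,\infty)$ such that
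$$\sum_{k\in\mathcal K_1}\frac1{|\omega_k-\omega|+u}\le\frac{Lw}h.\tag{A.5}$$
Then $u\le mh\le\omega/8$. Put $y=xu/\omega$ and $z=x+\mathrm iy$, so that $N^{-2}\le y\le x/8$.

With $\eta=u/\omega$, we have $(\omega+\omega_k)(|\omega-\omega_k|+u)\le3(|\omega^2-\omega_k^2|+\eta\omega_k^2)$. Therefore
$$\frac{\lambda_k}{|\lambda_k-z|}\le\frac{\sqrt2\,\omega^2}{|\omega^2-\omega_k^2|+\eta\omega_k^2}\le\frac{5\omega}{|\omega_k-\omega|+u}.$$
Sum this over $\mathcal K_1$ using (A.5). Sum it over $\mathcal K_0$ in intervals of length $h$, noting that $\Psi^{-1/2}/h\le2N$. By (A2), the indices above $K$ contribute at most $2\kappa(K+1)\Psi/x\le C\omega w/h$ to $r(z)$. Altogether,
$$r(z)\le CL\omega w/h,\qquad x\,\delta(z)^2\le CL^{6\nu}h^{-2}(w/N)^{2\nu}\le CL^3\Psi,\tag{A.6}$$
with constants independent of $C_2$. For large $C_2$, part (i) applies at $z$ and gives $\Delta(\widehat\Sigma,z)\le1/2$. By Lemma A.1(b), the window $(x-y,x+y)$ contains at most $CLwu/h$ estimated eigenvalues.

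Choose a minimal finite cover of $J$ by these windows. No point lies in more than two of them. The image of a window under $t\mapsto t^{-1/2}$ contains $(\omega-u/4,\omega+u/4)$, so these intervals also have overlap at most two.

*Step 4: windows that are kept.* Keep all indices in windows with $u>h$. Equality holds in (A.5) for such windows. Summing over them,
$$\sum\frac{Lwu}{h}\le4\sum_{k\in\mathcal K_1}\int_0^{2\Psi^{-1/2}}\frac{dt}{|\omega_k-t|+h/2}\le CLmw.$$
Also keep all indices in windows with $u=h$ for which $|\lambda_k-z|<3y$ for some index $k$ involved in $b$. Such an index has $k\le K$ and $|\omega_k-\omega|\le3h$, so there are at most $Cm$ such windows. In total, at most $CLmw\le CLn\Psi$ indices are kept.

*Step 5: the other windows.* By Lemma A.1(c) and (A.6), each other window contributes at most
$$CL^3\Psi\sum_k\langle\phi_k,b\rangle^2\frac{y}{|\lambda_k-z|}.$$
For fixed $k$, the sum of $y/|\lambda_k-z|$ over the cover is at most $C\int_0^{2\kappa}(|\lambda_k-t|+N^{-2})^{-1}dt\le CL$. These windows therefore contribute at most $CL^4\Psi\le C\theta$ together. ∎

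## B. Proof of the upper bound

**Lemma B.1.** *Assume (A1), (A3)–(A5), $2<p\le4$ and $\ell\le1$. If Algorithm 2 is run with a fixed compact $\widehat\Sigma\succeq0$ satisfying (A.4), then $\mathcal M(\widehat\tau)\le C\{\mathcal I(\beta_2)+\ell\}$.*

*Proof.* Let $\Pi$ project onto the components with $\widehat\lambda_j\ge\ell$. By (A.4), its rank is at most $2\kappa/\ell$. On its range, the quadratic forms of $\Sigma$ and $\widehat\Sigma$ agree within a factor $2$. On its kernel, $\langle b,\Sigma b\rangle\le2\ell\|b\|^2$.

Let $\mathcal F$ be the space of functions $f=\boldsymbol\alpha^\top\mathbf X+\langle b,Z\rangle$ with $b=\Pi b$, and put $\vartheta_j(f)=\widehat\lambda_j^{1/2}\langle\widehat\phi_j,b\rangle$. By (A3),
$$\sum_j\vartheta_j(f)^2+Pf(\mathbf X,\mathrm EZ)^2\le CPf^2,\qquad f\in\mathcal F.\tag{B.1}$$

*Step 1: the group fits.* We use the small-ball argument of Koltchinskii and Mendelson (2015). If $f\in\mathcal F$ has $Pf^2=2$, then Hölder's inequality and positivity give $\Pr(A=d,|f|\ge1)\ge c$ for $d=0,1$. These events form a class of VC dimension at most $C\dim\mathcal F$, and $\dim\mathcal F/n_1\le CL^{-4}$. By the VC inequality, in each group $g$ there is an event $\mathcal E_g$ of probability at least $1-Ce^{-cn_1}$ on which
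$$n_1^{-1}\sum_{i\in g}1\{A_i=d\}f(\mathbf X_i,Z_i)^2\ge cPf^2\quad\text{for all }f\in\mathcal F,\ d=0,1.$$
This event does not depend on the outcomes. Since $\ell\le1$ implies $L^5\le n$, its complement has probability at most $\min(C/n,1/8)$.

The fit in Step 1 of Algorithm 2 is a separate least squares fit over $\mathcal F$ in each arm. On $\mathcal E_g$, each fit is a linear map from the responses to $L_2(P)$, with squared norm at most $C/n_1$.

If an arm has slope $\beta$, its regression function is an element of $\mathcal F$ plus $\langle(I-\Pi)\beta,Z-\mathrm EZ\rangle$. This remainder has second moment at most $C\ell$. Let $\tau^\circ\in\mathcal F$ be the corresponding part of $\tau$. On $\mathcal E_g$,
$$\widetilde\tau_g-\tau^\circ=f_g+H_g\boldsymbol\varepsilon,\qquad \mathrm E[1_{\mathcal E_g}Pf_g^2]\le C\ell,\qquad \|H_g\|^2\le C/n_1,\tag{B.2}$$
where $f_g$ and the linear map $H_g$ depend only on covariates and treatments.

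*Step 2: medians and thresholding.* Write $\vartheta_j=\vartheta_j(\tau^\circ)$. By (B.1) and (B.2),
$$\mathrm E[1_{\mathcal E_g}\{\vartheta_j(\widetilde\tau_g)-\vartheta_j\}^2]\le C/n_1+u_j,$$
for numbers $u_j\ge0$ with $\sum_ju_j\le C\ell$. By Chebyshev's inequality, each group has squared error at most $8(C/n_1+u_j)$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same bound except with probability $e^{-M/8}\le N^{-2}$. So, with probability at least $1-C/n$, the errors $e_j=\widehat\lambda_j^{1/2}\widetilde\gamma_j-\vartheta_j$ all satisfy $e_j^2\le\ell/8+8u_j$.

Considering separately whether $e_j^2\le\ell/4$, one finds that the thresholded coordinate has squared error at most
$$3\min(\vartheta_j^2,\ell)+9e_j^21\{e_j^2>\ell/4\}\le3\min(\vartheta_j^2,\ell)+Cu_j.$$
On this event, therefore,
$$\|\Sigma^{1/2}(\widehat\beta_2-\beta_2)\|^2\le C\{\mathcal I(\beta_2)+\ell\}.\tag{B.3}$$

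*Step 3: the scalar part.* We have
$$\widehat\tau-\tau=(\widetilde\tau_1-\tau^\circ)(\mathbf X,\mathrm EZ)+\langle\widehat\beta_2-\beta_2,Z-\mathrm EZ\rangle+\langle\widetilde b_1-\widehat\beta_2,\bar Z-\mathrm EZ\rangle.$$
Restrict expectations to the intersection of $\mathcal E_1$ and the event in Step 2. The map $f\mapsto f(\cdot,\mathrm EZ)$ has rank $q$, so (B.1) and (B.2) bound the mean square of the first term by $C(q/n_1+\ell)\le C\ell$. The second term is controlled by (B.3).

Since $\bar Z$ is independent of the fits, the third term has conditional mean square $\|\Sigma^{1/2}(\widetilde b_1-\widehat\beta_2)\|^2/N_1$. By (B.2) and (B.3), its expectation is at most $C\{1+\mathcal I(\beta_2)\}/N_1$, and $1/N_1\le C\ell$. The excluded event adds at most $C/n$ to $\mathcal M$. ∎

**Proof of Theorem 2.** Write $\beta_2=b+b'$, where $b$ is its projection onto $\{\phi_k:k\in G\}$. On the event of Theorem 1, part (ii) and (A.4) give
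$$\mathcal I(\beta_2)\le2\mathcal I(b)+2\langle b',\widehat\Sigma b'\rangle\le CL^{4+1/\nu}\Psi(|G|)+C\langle b',\Sigma b'\rangle.$$
The operator $\widehat\Sigma$ is independent of $\bar Z$ and the complete records. Apply Lemma B.1 conditionally, add $C/N$ for the complementary event, and use (3.1). ∎

## C. Proof of the lower bounds and rates

We use two standard facts about the Kullback–Leibler divergence. Centered Gaussian laws with covariances $B,B'\succeq tI$ have divergence at most $\|B-B'\|_{\rm HS}^2/(2t^2)$. Also, by the Cauchy–Schwarz inequality and the Hellinger bound,
$$|Pf-P'f|\le\{2\,\mathrm{KL}(P,P')(Pf^2+P'f^2)\}^{1/2}.\tag{C.1}$$

**Proof of Theorem 3.** Take Gaussian images and $\tau\equiv\pm n^{-1/2}$. Le Cam's two-point bound gives regret at least $cn^{-1/2}$, and (3.1) then gives risk at least $c/n$. So we may assume $\Psi(s)>4\kappa/n$.

Choose a configuration $G_1,\dots,G_m$ whose minimum $\psi$ in (4.1) is at least $\Psi(s)/2$. Since $2\kappa/n<\psi\le\lambda_K\le\kappa/(mw)$, we have $mw\le n/2$. For a small constant $c_1\le1/4$, put
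$$\varpi=w/N,\qquad \gamma=1/(2\sqrt m),\qquad \varrho=c_1\{\psi/(mw)\}^{1/2}\le c_1n^{-1/2}.$$
We use Assouad's method. The models are indexed by $v\in\{-1,1\}^{mw}\cup\{0\}$, with coordinates labeled by $\bigcup_iG_i$. Fix an orthonormal sequence $(e_k)$.

*Step 1: rotations.* Work in the span of $\{e_j:j\in G_i\}$. Let $k=\max G_i$, $e=e_k$, $\Omega=\operatorname{diag}(\omega_j)$ and $B=\Omega/\omega_k$. Then $\|B\|\le1$, $Be=e$ and $\|I-B^2\|\le2h/\omega_k$. Put
$$t=\varrho\,\omega_kv_{G_i}/\gamma,\qquad u=(e+Bt)/\|e+Bt\|.$$
Here $\|t\|\le2c_1\le1/2$, because $\psi\le\lambda_K$. Let $H_f=I-2ff^\top/\|f\|^2$ and $O=H_{e+u}H_e$. Then $O$ is orthogonal, $Oe=u$, and $O=I$ when $v=0$.

Define $\Sigma^v$ to be $O\Omega^{-2}O^\top$ on each block, and diagonal with entries $\lambda_j$ elsewhere. Define $\beta^v$ to be $\gamma(e+Bt)$ on each block and zero elsewhere. Then $\Sigma^v$ has eigenvalues $\lambda$, and $\beta^v$ is $m$-sparse for $\Sigma^v$, with $\|\beta^v\|\le1$. With $\zeta_j=\omega_j\langle e_j,Z\rangle$,
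$$T_v:=\langle\beta^v-\beta^0,Z\rangle=\varrho\sum_jv_j\zeta_j.$$

On block $i$, put $E_i^v=\Omega\Sigma^v\Omega-I$. Direct calculation gives
$$I+E_i^v=B^2+\widetilde O(I-B^2)\widetilde O^\top,\qquad \widetilde O=BOB^{-1}=\Big(I-\frac{2B^2ff^\top}{\|Bf\|^2}\Big)H_e,$$
where $f=e+(e+t)/\|e+Bt\|$. On $\|t\|\le1/2$, the vector $f$ is Lipschitz in $t$, with $\|f\|\le4$ and $\|Bf\|=\|e+u\|\ge\sqrt2$. So $\widetilde O$ has bounded operator norm and is Lipschitz in $t$ for the Hilbert–Schmidt norm, with absolute constants. Using $h\sqrt\psi\le\varpi^\nu$, we obtain
$$\|E_i^v-E_i^{v'}\|_{\rm HS}\le\frac{Ch\varrho}{\gamma}\|v_{G_i}-v'_{G_i}\|\le Cc_1\varpi^\nu w^{-1/2}\|v_{G_i}-v'_{G_i}\|.\tag{C.2}$$
Since $E_i^0=0$, we have $\|E_i^v\|\le\varpi^\nu/4$ for small $c_1$.

*Step 2: image distributions.* We place the perturbation on a rare event, as in lower bounds for heavy-tailed mean estimation (Devroye et al., 2016). Under $P_v$, the blocks $\zeta_{G_i}$ are independent with laws
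$$(1-\varpi)\,\mathcal N\Big(0,\frac{1-\varpi^\nu/2}{1-\varpi}I\Big)+\varpi\,\mathcal N\Big(0,\frac{\varpi^\nu I/2+E_i^v}{\varpi}\Big).$$
The other $\zeta_j$ are independent standard Gaussian variables. Then $Z$ has covariance $\Sigma^v$.

The rare component has covariance between $\varpi^{-2/p}I/4$ and $\varpi^{-2/p}I$. Convexity of the divergence and (C.2) give
$$\mathrm{KL}(P_v,P_{v'})\le C\varpi^{1-2\nu}\sum_i\|E_i^v-E_i^{v'}\|_{\rm HS}^2\le Cc_1^2\|v-v'\|^2/N.\tag{C.3}$$
When $p=4$, the laws $\mathcal N(0,\Sigma^v)$ also satisfy (C.3), and may replace $P_v$ throughout.

Let $\chi_i$ indicate the rare component in block $i$. Given these indicators, $\langle b,Z\rangle$ is centered Gaussian. Block $i$ contributes to its variance at most $2+\chi_i\varpi^{-2/p}$ times its contribution to $\langle b,\Sigma^0b\rangle$. By Minkowski's inequality, the conditional variance has $L_{p/2}$ norm at most $3\langle b,\Sigma^0b\rangle\le4\langle b,\Sigma^vb\rangle$. Hence $\|\langle b,Z\rangle\|_p\le3\|\langle b,Z\rangle\|_2$.

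*Step 3: the trial.* Let $\xi$ and $A$ be fair Bernoulli variables and let $\varepsilon$ be standard Gaussian, all independent of each other and of $Z$. Put
$$\mathbf X=(1,\xi\langle\beta^0,Z\rangle)^\top,\qquad \tau=\langle\beta^v,Z\rangle-X_2,\qquad Y=A\tau+\varepsilon.$$
Conditioning on $\xi$ gives $\|f\|_p\le\sqrt{20}\|f\|_2$ for the functions in (A3). Restricting to $\xi=0$ gives $\langle b,\Sigma^vb\rangle\le2\|f\|_2^2$. Also $P_v|\tau|\le\sqrt\kappa$, so the model belongs to $\mathcal P(\lambda,p,s)$.

The law of $\mathbf X$ given $Z$ does not depend on $v$. If $v$ and $v'$ differ in one sign, the divergence between the laws of the full data is therefore at most
$$Cc_1^2(n+N)/N+Cn\varrho^2\le Cc_1^2.\tag{C.4}$$

*Step 4: regret.* On $\xi=1$ we have $\tau=T_v$. Let $\sigma(Z)\in[-1,1]$ be the value of $2\widehat\pi-1$ there. The loss in value is at least $P_vF_v/2$, where $F_v=(|T_v|-\sigma T_v)/2$. By (C.1), (C.3) and $mw\le N$,
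$$P_vF_v\ge P_0F_v-Cc_1\varrho\sqrt{mw}.$$

Under $P_0$, the $\zeta_j$ are orthonormal. Given the $\chi_i$, they are independent Gaussian variables with variances at least $1/2$. Hence $P_0|T_v|\ge\varrho\sqrt{mw/\pi}$. Moreover, $P_0(\sigma T_v)=\varrho\sum_jv_j\mu_j$, where the statistics $\mu_j=P_0(\sigma\zeta_j)$ satisfy $\sum_j\mu_j^2\le1$ by Bessel's inequality.

Let $\overline{\mathrm E}$ denote expectation over a uniform sign vector $v$ and the data. Pair each $v$ with the vector obtained by changing its $j$th sign. Then (C.1) and (C.4) give $\overline{\mathrm E}v_j\mu_j\le Cc_1(\overline{\mathrm E}\mu_j^2)^{1/2}$. Summing over $j$,
$$\overline{\mathrm E}P_vF_v\ge\Big(\frac1{2\sqrt\pi}-Cc_1\Big)\varrho\sqrt{mw}\ge c\sqrt\psi\tag{C.5}$$
for a small fixed $c_1$. This proves the regret bound.

For the estimation risk, take instead $\mathbf X=1$ and $\tau=\langle\beta^v,Z\rangle$. Inequalities (C.4) and (C.5) are unchanged. Given $\widehat\tau$, let $\sigma$ be the sign of $\widehat\tau-\langle\beta^0,Z\rangle$. Then $F_v\le\min(|T_v|,|\widehat\tau-\tau|)$, so (C.5) and Jensen's inequality give $\max_v\mathcal M(\widehat\tau)\ge c\psi$. ∎

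**Proof of Corollary 1.** Since $\Psi(1)\le\Psi(s)\le s\Psi(1)$, take $s=1$. By (5.1), $\omega_{k+1}-\omega_k\gtrsim k^{a/2-1}$. So a set of $w\ge2$ indices with largest element $K$ has frequency diameter at least $cwK^{a/2-1}$. Conversely, by the pigeonhole principle, some $w$ consecutive indices up to $K$ have diameter at most $CwK^{a/2-1}$. Thus
$$\Psi(1)\asymp\frac1n\vee\sup_{2\le w\le K}\min\{w/n,\ K^{-a},\ K^{2-a}w^{-4/p}N^{-2\nu}\}.$$
Values $w>n$ give a minimum below $1/n$ and can be ignored.

If $a\ge2$, the best choice is $K=w$, and the third term is then at most the second. The first and third terms are equal at $w=w_*$.

If $a<2$ and the minimum equals $t$, then $w\ge nt$ and $K\le t^{-1/a}$. Substitution in the third term gives $t\le w_*/n$. When $w_*\ge1$, this order is attained by $w\asymp w_*$ and $K\asymp(n/w_*)^{1/a}=w_*^{2/p}N^\nu\ge w_*$. ∎

**Proof of Proposition 1.** Let $Z=R\sum_j\sqrt{\lambda_j}\,\varsigma_j\phi_j$, with independent random signs $\varsigma_j$. The independent scale has $R^2=n^{2/p}$ with probability $1/n$, and $R^2=(1-n^{-\nu})/(1-1/n)$ otherwise. Then $\mathrm ER^2=1$ and $\mathrm E|R|^p\le2$, so (A3) follows from Khintchine's inequality.

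Put $k=\lfloor n^{(1-2\nu)/a}\rfloor$. The assumed range of $p$ gives $k\to\infty$ and $n^{-\nu}k\log k\to0$. Condition on exactly one image having the large scale, an event whose probability tends to $1/e$.

Let $S$ be the sample covariance, $E=S-\Sigma$, and $\eta_{il}=\langle\phi_i,E\phi_l\rangle/\sqrt{\lambda_i\lambda_l}$. Separating the large image from the others shows that, uniformly in the indices,
$$\mathrm E\eta_{il}^2\le Cn^{-2\nu},\qquad |\eta_{il}|=n^{-\nu}+O_P(n^{-1/2})\quad(i\ne l).$$

Fix $j\in[k/4,k/2]$. Let $y=ck^{-a-1}$ be less than half of the gaps on either side of $\lambda_j$. Put $z=\lambda_j+\mathrm iy$ and $F=|\Sigma-z|^{-1/2}$. Splitting the sum at $j/2$ and $2j$, (5.1) gives $r(z)\le Ck\log k$. Hence
$$\mathrm E\|FEF\|_{\rm HS}^2\le Cn^{-2\nu}r(z)^2\to0,\qquad \mathrm E\|FE\phi_i\|^2\le Cn^{-2\nu}\lambda_ir(z).$$

On the circle $|z'-\lambda_j|=y$, the operators $|\Sigma-z'|$ and $|\Sigma-z|$ are comparable. Apply (A.1) to $\Sigma+tE$, $0\le t\le1$. With probability tending to one, none of these operators has an eigenvalue on the circle, so it encloses exactly one eigenvalue $\widetilde\lambda$ of $S$. Let $\widetilde\phi$ be its eigenfunction.

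Put $R_0=(\Sigma-z')^{-1}$, and integrate the identity $(S-z')^{-1}=R_0-R_0ER_0+R_0E(S-z')^{-1}ER_0$ around the circle. Bounding the last term by (A.1), we obtain
$$\Big|\langle\phi_j,\widetilde\phi\rangle\langle\widetilde\phi,\phi_k\rangle-\frac{\sqrt{\lambda_j\lambda_k}}{\lambda_j-\lambda_k}\eta_{jk}\Big|\le\frac C{\lambda_k}\|FE\phi_j\|\,\|FE\phi_k\|=o_P(n^{-\nu}).$$
Since $\nu<1/2$, it follows that $\widetilde\lambda\langle\widetilde\phi,\phi_k\rangle^2\ge ck^{-a}n^{-2\nu}\ge c/n$ with probability tending to one, uniformly in $j$.

The circles are disjoint. By Markov's inequality, at least $k/8$ distinct sample components satisfy this bound with conditional probability tending to one. Since $1/e>1/4$, the proposition follows. ∎
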